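# A Short Proof of the "Go With the Winners" Theorem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A particle walks at random down a finite rooted tree until it hits a leaf. We would like it to reach the maximal depth $d$, but the chance of this may be exponentially small. The "go with the winners" scheme of Aldous and Vazirani [1] runs $B$ particles together, and after each step reassigns those stuck at leaves evenly to the positions of the others. Their main theorem says that $B=\kappa\cdot\mathrm{poly}(d)$ particles reach depth $d$ with probability at least $3/4$, where $\kappa$ is a second-moment measure of the imbalance of the tree. In this paper we prove that theorem by one short induction, for every $B\ge 4\kappa d^2$. A variant of the induction shows that $B\ge 12\kappa d^{3/2}$ is already enough. We need only that a single particle has positive chance of reaching depth $d$, so that $\kappa$ is defined.

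The difficulty is that when $m$ particles survive, each is multiplied by about $B/m$, a random factor that depends on the whole population. The argument in [1] avoids this factor by analyzing an auxiliary branching process, with a covariance estimate for each pair of vertices. It then sketches how to prune that process into the real one, using Chernoff bounds and an extra assumption on the survival rates. We work with the real process. For every placement of the particles, we bound the chance of failure by a ratio of two averages over the particles. One stage multiplies the expectation of each average by the same factor $B/m$, which therefore cancels.

The scheme is a form of sequential Monte Carlo. The standard analysis of such methods multiplies the factors $m/B$ into an unbiased estimator and studies an associated martingale [3]; the variance bounds of [2] do this under worst-case assumptions. The closest work to ours is that of Golowich et al. [5]. Their Theorem 3.2 bounds the sampling error by a sum, over the levels, of square roots of $\chi^2$ terms, and their analysis avoids the variance of the estimator. The form of our Theorem 1, and the idea of accumulating errors in first moment, should be credited to them. Their theorem concerns independent resampling rather than even reassignment, and carries a further one-step coverage parameter, so as stated it does not contain the theorem of [1]. Our proof covers the original algorithm and uses no estimator, martingale or auxiliary process. Section 6.1 explains the connection.

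## 2 Reaching the bottom of a tree

Fix a finite rooted tree of depth $d\ge1$, and write $V_i$ for its vertices at depth $i$. Each non-leaf $v$ carries a probability distribution $p(\cdot|v)$ on its children. To *move* a particle at $v$ is to send it to a child drawn from this distribution. All random choices are independent.

**Algorithm 0.** Place one particle at the root and move it until it is at a leaf.

**Algorithm 1.** Place $B$ particles at the root and repeat the following stage.

> Call the particles at non-leaves *winners*, and let $m$ be their number. If $m=0$, stop. Otherwise write $B=qm+r$ with $0\le r<m$, and choose a uniformly random set of $r$ winners. Reassign the other particles so that each chosen winner becomes $q+1$ particles at its position, and each remaining winner becomes $q$. Then move all $B$ particles.

Algorithm 1 *fails* if it stops before reaching depth $d$.

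Let $p(v)$ be the chance that Algorithm 0 visits $v$, and $a(j)$ the chance that it reaches depth $j$. We assume $a(d)>0$. For $v$ at depth at most $j$, let $a(j|v)$ be the chance of reaching depth $j$ when started from $v$, and put $h_j(v)=a(j|v)/a(j)$. The imbalance parameters of [1] are
$$\kappa_{i,j}=a(i)\sum_{v\in V_i}p(v)\,h_j(v)^2,\qquad \kappa=\max_{0\le i<j\le d}\kappa_{i,j}. \tag{1}$$
The same formula gives $\kappa_{d,d}=1=\kappa_{0,d}\le\kappa$.

**Theorem 1** *For every $B\ge1$, Algorithm 1 fails with probability at most*
$$\frac12\sum_{j=1}^d\sqrt{\frac{\kappa_{j,d}}{B}}\ \le\ \frac d2\sqrt{\frac\kappa B}.$$
*In particular, it fails with probability at most $1/4$ whenever $B\ge4\kappa d^2$.*

This is Theorem 1 of [1], with an explicit polynomial and without the assumption made there on the ratios $a(i)/a(i+1)$.

The proof needs only the mean and variance of a single stage. A *configuration* at depth $i$ is a list $x=(x_1,\dots,x_B)$ of vertices in $V_i$. For a function $g$ on vertices, write
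$$\overline g(x)=\frac1B\sum_{k=1}^B g(x_k),\qquad Pg(v)=\sum_{w\text{ child of }v}p(w|v)\,g(w),$$
so that $Pg=0$ at leaves.

**Lemma 2** *Fix a configuration $x$ with $m\ge1$ winners, and let $y$ be the random configuration one stage later. For every $g\ge0$,*
$$E\,\overline g(y)=\frac Bm\,\overline{Pg}(x),\qquad \operatorname{var}\overline g(y)\le\frac1B\,E\,\overline{g^2}(y).$$

Theorem 1 uses only the parameters $\kappa_{j,d}$. By using all the $\kappa_{i,j}$ we can lower the power of $d$.

**Theorem 3** *For every $B\ge1$, Algorithm 1 fails with probability at most $3\kappa d^{3/2}/B$.*

Sections 3 and 4 are the whole proof of Theorem 1. Section 5 is needed only for Theorem 3.

## 3 Proof of Lemma 2

We may run the stage as follows. Give each winner $q+1$ candidate particles and move them all. Keep the first $q$ candidates of every winner, and keep the last one only if that winner is among the $r$ chosen. For a candidate $\alpha$, let $\xi_\alpha$ be the value of $g$ at its new position if it is kept, and $0$ otherwise. Then $\sum_\alpha\xi_\alpha=B\,\overline g(y)$.

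Each winner keeps $q+r/m=B/m$ candidates on average, which gives the formula for the mean.

For distinct candidates, the chance that both are kept is at most the product of their separate chances. This is an equality unless both are last candidates, and in that case it reads $\frac{r(r-1)}{m(m-1)}\le(\frac rm)^2$. The moves are independent of one another and of the chosen set, and $g\ge0$, so $E\xi_\alpha\xi_\beta\le E\xi_\alpha\,E\xi_\beta$ for $\alpha\ne\beta$. Hence
$$B^2\operatorname{var}\overline g(y)\le\sum_\alpha E\xi_\alpha^2=B\,E\,\overline{g^2}(y).\qquad\blacksquare$$

## 4 Proof of Theorem 1

Write $h=h_d$, so that $h(\mathrm{root})=1$ and $h=Ph$ at depths less than $d$. Given positive numbers $\lambda_1,\dots,\lambda_d$, to be chosen at the end, put a *toll*
$$c(v)=\frac{\lambda_j}4+\frac{h(v)^2}{4B\lambda_j}$$
on each $v\in V_j$, $j\geq 1$. Let $u(v)$ be the expected total toll on the vertices that Algorithm 0, started at $v$, visits after $v$. Thus
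$$u=P(c+u),\qquad u(\mathrm{root})=\sum_{j=1}^d\sum_{v\in V_j}p(v)c(v). \tag{2}$$

Let $f(x)$ be the chance that Algorithm 1 fails when started from the configuration $x$. We claim that, for every $x$,
$$f(x)\,\overline h(x)\le\overline u(x). \tag{3}$$

We use induction from depth $d$ up to the root. At depth $d$ we have $f(x)=0$. If $x$ is at depth $i<d$ and has no winners, then $\overline h(x)=0$. In both cases (3) holds.

Otherwise let $y$ be the next configuration, so that $f(x)=Ef(y)$. Put $\lambda=\lambda_{i+1}$ and
$$\mu=E\,\overline h(y)=\frac Bm\,\overline h(x),\qquad z=\mu-\overline h(y).$$
Since $0\le f\le1$ and $\max(z,0)\le(z+\lambda)^2/(4\lambda)$, the inductive hypothesis gives
$$f(y)\,\mu=f(y)\,\overline h(y)+f(y)\,z\ \le\ \overline u(y)+\frac{(z+\lambda)^2}{4\lambda}.$$
By Lemma 2, $Ez=0$ and $Ez^2\le E\,\overline{h^2}(y)/B$. So the last term has expectation at most $E\,\overline c(y)$. Taking expectations, and using Lemma 2 and (2),
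$$\frac Bm\,f(x)\,\overline h(x)\ \le\ E\,\overline{(u+c)}(y)=\frac Bm\,\overline u(x).$$
Cancelling $B/m$ proves (3).

Now apply (3) with all particles at the root. By (1) and (2), the chance of failure is at most
$$u(\mathrm{root})=\frac14\sum_{j=1}^d\left(\lambda_ja(j)+\frac{\kappa_{j,d}}{B\,\lambda_ja(j)}\right).$$
Choosing $\lambda_j a(j)=\sqrt{\kappa_{j,d}/B}$ gives the theorem. $\blacksquare$

## 5 Proof of Theorem 3

Here we keep track of the chances of reaching all the intermediate depths, as Aldous and Vazirani do in analyzing their Algorithm 3. Set $K=1+\sqrt d$, and take weights $w_d=1$ and $w_j=1/d$ for $j<d$. Define $f$ and $u$ as in Section 4, but with the toll
$$c(v)=\frac{K\,a(i)}B\sum_{j=i+1}^d w_j\,h_j(v)^2,\qquad v\in V_i.$$
The identities (2) still hold. We claim that, for every configuration $x$ at depth $i$ and every $t>0$,
$$f(x)\le\sum_{j=i+1}^d w_j\bigl(1-t\,\overline{h_j}(x)\bigr)^2+t\,\overline u(x). \tag{4}$$

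At depth $d$ both sides vanish. Let $i<d$, let $x$ have $m$ winners, and put
$$s=tm/B=a(i+1)\,t\,\overline{h_{i+1}}(x).$$
If $m=0$, the term $j=d$ in (4) equals $1$. If $s>Ka(i+1)$, the term $j=i+1$ is at least $(K-1)^2/d=1$. In both cases (4) holds.

So suppose $0<s\le Ka(i+1)$, and let $y$ be the next configuration. For $j\ge i+2$, Lemma 2 gives $E\,s\,\overline{h_j}(y)=t\,\overline{h_j}(x)$, and hence
$$E\bigl(1-s\,\overline{h_j}(y)\bigr)^2\le\bigl(1-t\,\overline{h_j}(x)\bigr)^2+s\,\frac{Ka(i+1)}B\,E\,\overline{h_j^2}(y).$$
Apply the inductive hypothesis to $y$, with $s$ in place of $t$, and take expectations:
$$f(x)\le\sum_{j=i+2}^d w_j\bigl(1-t\,\overline{h_j}(x)\bigr)^2+s\,E\,\overline{(c+u)}(y).$$
The last term equals $t\,\overline u(x)$ by Lemma 2 and (2). This proves (4).

With all particles at the root and $t=1$, every square in (4) vanishes. So the chance of failure is at most
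$$u(\mathrm{root})=\frac KB\sum_{1\le i<j\le d}w_j\,\kappa_{i,j}\ \le\ \frac{2\sqrt d}{B}\,\kappa\left(d+\frac d2\right)=\frac{3\kappa d^{3/2}}B.\qquad\blacksquare$$

## 6 Miscellaneous remarks

### 6.1 The martingale approach

Let $Z$ be the product of the fractions $m/B$ over the stages completed so far. Then $Z\,\overline h(x)$, taken to be $0$ after failure, is the usual martingale of sequential Monte Carlo [3]. Unrolling the induction of Section 4 amounts to bounding its increments in first moment, which is the link with [5]. A proof along that route must introduce $Z$, establish unbiasedness across all stages, and separate $Z$ from the particle positions on which it depends. Inequality (3) concerns one fixed configuration, so none of these steps arises.

Lemma 2 is a variance estimate of a kind familiar for resampling schemes; see for example [4].

### 6.2 Scope and running time

The proofs never use the uniqueness of paths from the root, so both theorems hold on finite layered directed graphs. They also hold for any reassignment rule satisfying Lemma 2, such as letting each of the $B$ particles choose a winner independently and uniformly.

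By Theorem 3, taking $B=\lceil300\,\kappa d^{3/2}\rceil$ gives success probability at least 99% in $O(\kappa d^{5/2})$ particle moves. The explicit bound in [1], for a different algorithm and assuming $a(i+1)/a(i)=\Omega(1/d)$, is $O(\kappa d^6)$. We do not know whether the exponent $3/2$ in Theorem 3 is best possible.

## References

[1] D. Aldous and U. Vazirani. "Go with the winners" algorithms. In *Proc. 35th IEEE Symp. on Foundations of Computer Science*, pages 492–501, 1994.

[2] F. Cérou, P. Del Moral, and A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.*, 47:629–649, 2011.

[3] P. Del Moral. *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer, 2004.

[4] R. Douc, O. Cappé, and E. Moulines. Comparison of resampling schemes for particle filtering. In *Proc. 4th Int. Symp. on Image and Signal Processing and Analysis*, pages 64–69, 2005.

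[5] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
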